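\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\vh}{\hat v}
\newcommand{\vsn}{\hat v^{\mathrm{SN}}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\seff}{\sigma_{\mathrm{eff}}}
\newcommand{\ssn}{\sigma_{\mathrm{SN}}}
\newcommand{\Ls}{L^{\star}}

\title{Sharp Off-Policy Confidence Bounds through Self-Normalized\\
Importance Weighting with Unbounded Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

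\begin{abstract}
We study lower confidence bounds on the value of a policy, computed from logged contextual bandit data. Kuzborskij, Vernade, Gy\"orgy and Szepesv\'ari gave such a bound for the self-normalized importance weighting (SN) estimator when rewards are one-hot. We give one that holds at every sample size for all rewards in $[0,1]$, with no assumption on the importance weights $W_i$. It sets aside the few rounds with the largest weights and compensates exactly for the part of the target policy that is thereby left out. For every weight distribution, the bound agrees with the Wald bound up to a term of order $\E[\max_i W_i]/n$, and in general no valid bound can avoid that term. If the weights have a finite second moment, which need not be known, its coverage tends to the nominal level, and with a consistent reward model it attains the semiparametric efficiency bound. In finite samples it is minimax optimal up to a universal constant, for every weight distribution and noise level at once.
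\end{abstract}

\section{Introduction}

A decision maker holds a log of contexts, actions and rewards produced by a known \emph{behavior policy}, and wants to certify that some \emph{target policy} has a high value before deploying it. The natural certificate is a lower confidence bound. With several candidates, the same bound serves as a score for choosing among them.

The difficulty comes from the importance weights, which are heavy-tailed when the two policies disagree. The self-normalized (SN) estimator is a common remedy. Its central limit theorem gives a Wald bound, but that bound has no guarantee at any fixed sample size. \citet[Theorem~1]{kvgs} proved a finite-sample alternative, the Efron--Stein lower bound (ESLB). In its corrected form it requires one-hot rewards. Its variance term ignores the rewards, it pays separately for the randomness of the contexts, and it is computed by Monte Carlo simulation.

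Later work obtained tighter bounds by smoothing and by betting \citep{sakhi,ryu}, and the exact tests of \citet{vlassis} and \citet{zhu} now reach the Gaussian quantile. All of these tools need observations with a known lower limit. The weighted reward $WR$ has one. The residual $W(R-v)$, which governs the SN estimator of a value $v$, has none when the weights are unbounded. In this paper we take the lower limit from the sample itself, at no cost in confidence.

\paragraph{Contributions.}
The main result, Theorem~\ref{thm:main}, is a lower bound that is valid for all rewards in $[0,1]$ and all weights. It is stated in Section~\ref{sec:bound} and proved in Section~\ref{sec:proof}. The proof uses the test of \citet{zhu}; the new step is an exact reduction of the SN problem to that test. In Section~\ref{sec:tight} we prove three guarantees on its tightness, each with a converse that applies to every valid bound.
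\begin{itemize}
\item It is within $O_P(\E[\max_iW_i]/n)$ of the Wald bound, without any moment assumption (Theorem~\ref{thm:wald}).
\item If $\E W^2<\infty$, then with a consistent reward model its distance to the value has the best possible limit law (Theorem~\ref{thm:eff}).
\item At every sample size that distance is minimax optimal up to a universal constant, including for weights of infinite variance (Theorem~\ref{thm:finite} and Corollary~\ref{cor:minimax}).
\end{itemize}
Appendix~\ref{app:bias} also shows that a bias inequality left open by \citet{kvgs} is false.

\section{Notation and preliminaries}

\paragraph{Off-policy evaluation.}
We observe $n$ independent copies $(X_i,A_i,R_i)$ of a \emph{round} $(X,A,R)$. Here $X\sim P_X$, the action $A\in[K]$ is drawn from $\pi_b(\cdot|X)$, and the reward $R\in[0,1]$ has conditional mean $r(X,A)$. The behavior policy $\pi_b$ and the target policy $\pi$ are fixed and known. The context law and the reward kernel are unknown, and together they form an \emph{instance}. For a function $g(x,a)$ write $g(x,\pi)=\sum_a\pi(a|x)g(x,a)$. The value of $\pi$ is $v=\E\, r(X,\pi)$.

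Let $w(x,a)=\pi(a|x)/\pi_b(a|x)\in[0,\infty]$, with $0/0=0$, and let $W=w(X,A)$ and $W_i=w(X_i,A_i)$. We say that \emph{overlap} holds if $w$ is finite, in which case $\E[W|X]=1$.

Fix $\delta\in(0,1/2]$, and let $z=\Phi^{-1}(1-\delta)$ be the standard normal quantile. A statistic $L$ is \emph{valid} if $\P(L\le v)\ge1-\delta$ in every instance. Its \emph{gap} is $v-L$.

\paragraph{The SN estimator.}
The SN estimator and its usual standard error \citep{owen} are given by
\[
\vsn=\frac{\sum_iW_iR_i}{\sum_iW_i},\qquad
\hat\sigma^2=\frac{\sum_iW_i^2(R_i-\vsn)^2}{(\sum_iW_i)^2}.
\]
The \emph{Wald bound} is $\vsn-z\hat\sigma$.

\paragraph{An exact test for the mean.}
Let $y$ be a finite vector with entries in $[-1,\infty)$, arranged so that $y_1$ is the largest. The generalized binomial $p$-value of \citet{zhu}, which they denote by $T_{\mathrm{bin}+}(1+y)$, is
\[
p(y)=\frac{\int_{-1/y_1}^{0}\prod_{i\ge2}(1+\theta y_i)\,d\theta}
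{\int_{-1/y_1}^{1}\prod_{i\ge2}(1+\theta y_i)\,d\theta}.
\]
If $y$ has no positive entry, $p(y)=1$.

\section{Confidence bound for the SN estimator}
\label{sec:bound}

Fix an integer $k\ge1$ and a number $\tau_0\ge2$. The choice $k=\lceil\ln(1/\delta)\rceil$, $\tau_0=2$ satisfies every theorem below, so no tuning is needed.

Rank the rounds by decreasing weight, breaking ties by increasing index. Among the rounds with $W_i>\tau_0$, remove the first $k$, or all of them if there are fewer. Let $I$ be the set of remaining rounds. If $k$ rounds were removed, let $j$ be the index of the last one and put $\tau=W_j$. Otherwise put $j=0$ and $\tau=\tau_0$. The \emph{heavy set} of round $i$ is
\[
H_i=\{(x,a):\ w(x,a)>\tau,\ \text{ or }\ w(x,a)=\tau\text{ and }i<j\}.
\]
For $i\in I$, define the heavy mass of the target policy and the \emph{compensated weight} by
\[
q_i=\sum_{a:(X_i,a)\in H_i}\pi(a|X_i),\qquad
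D_i=W_i+q_i\,\frac{\tau-W_i}{\sum_a\pi_b(a|X_i)\,(\tau-w(X_i,a))_+}.
\]
Finally, let
\[
Z=\sum_{i\in I}D_i,\quad
\vh=\frac{\sum_{i\in I}W_iR_i}{Z},\quad
\neff=\frac{Z^2}{\sum_{i\in I}D_i^2},\quad
\rho_i=\frac{W_iR_i-\vh D_i}{Z},\quad
\rho_0=\frac{\tau\vh}{Z}.
\]

\begin{theorem}\label{thm:main}
For all policies $\pi,\pi_b$, every instance and every $n$, with probability at least $1-\delta$,
\[
v\ \ge\ \Ls:=\sup\Big\{u>0:\ p\Big(\Big(\frac{W_iR_i-uD_i}{u\tau}\Big)_{i\in I}\Big)\le\delta\Big\},
\]
where $\sup\emptyset=0$. Moreover, on every sample $\Ls\ge L:=(\vh-\epsilon)_+$, where
\begin{equation}\label{eq:eps}
\epsilon=\frac{z\sqrt{\rho_0^2+\sum_{i\in I}\rho_i^2}+(1+z^2/2)\rho_0+\max_{i\in I}\rho_i}{1-z/\sqrt{\neff}},
\end{equation}
and $L:=0$ if $Z=0$ or $\neff\le z^2$.
\end{theorem}

\textbf{Comments.}
The estimate $\vh$ is the SN estimate on $I$ multiplied by $\sum_{i\in I}W_i/Z\le1$, so the bias enters multiplicatively, as it does in ESLB. The leading part of $\epsilon$ is the Gaussian quantile times a standard error. There is no separate term for the contexts and no union bound. Even overlap is not required, since actions of infinite weight are counted in $q_i$.

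Suppose that $\pi$ is deterministic, $\pi_b$ is uniform, rewards are binary and $\tau_0=K$. Then nothing is removed, $D_i=W_i$, and $p$ is a binomial tail. In this case $\Ls$ is exactly the Clopper--Pearson limit for the rounds in which the target action was played.

\textbf{Reward models.}
A fixed function $g(x,a)$ with $\gamma=\sup|g|\le1$ can serve as a control variate, as in doubly robust estimation \citep{dudik}. Put
\[
\bar g_i=\frac{\sum_{a:(X_i,a)\notin H_i}\pi(a|X_i)g(X_i,a)}{\sum_{a:(X_i,a)\notin H_i}\pi_b(a|X_i)},\qquad
N_i=W_i\big(R_i-g(X_i,A_i)\big)+\bar g_i,
\]
and $b(u)=u\tau+\gamma(\tau+1)$. Define $L_g$ in the same way as $L$, with $N_i$ in place of $W_iR_i$ and with $\rho_0=b(\vh_+)/Z$. Thus $L_0=L$. The proof below shows that $L_g$ is valid for every such $g$.

\textbf{Computation of the bound.}
The closed form takes one sort and $O(nK)$ further operations. The $p$-value in $\Ls$ is monotone in $u$, so $\Ls$ can be found by bisection, with two one-dimensional integrals per step.

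\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We treat a general $g$. For $u\ge0$ with $b(u)>0$, let
\[
y_i(u)=\frac{N_i-uD_i}{b(u)},\qquad i\in I.
\]
We show that, given the removed rounds, the variables $y_i(v)$ are independent, at least $-1$, and have nonpositive means. We then apply the test and invert it. In expectations over the generic round $(X,A,R)$, the sets $H_i$ are always held fixed.

\paragraph{Conditioning.}
Let $\sG$ be the $\sigma$-algebra generated by the set $J$ of removed indices and the rounds in $J$. Then $\tau$, $j$ and the sets $H_i$ are $\sG$-measurable.

Fix a set $J_0$ with $|J_0|\le k$, and fix the rounds in $J_0$, all with weight above $\tau_0$. Compute $\tau$ and $j$ as if $J=J_0$. Then
\[
\{J=J_0\}=\bigcap_{i\notin J_0}\{(X_i,A_i)\notin H_i\}.
\]
Indeed, if $|J_0|=k$, the right side says that every other round is ranked after $j$. If $|J_0|<k$, it says that no other weight exceeds $\tau_0$. This is a product event. Hence, given $\sG$, the rounds in $I$ are independent, and round $i$ has the law of $(X,A,R)$ conditioned on $H_i^c$. Since $w\ge\tau\ge2$ on $H_i$,
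\begin{equation}\label{eq:half}
\pi_b(H_i|x)\le\tfrac12\pi(H_i|x),\qquad\text{and so}\qquad \P(H_i^c)\ge\tfrac12 .
\end{equation}

\paragraph{Bias.}
The denominator in the definition of $D_i$ is at least $\tau-1\ge1$, and $W_i\le\tau$ for $i\in I$. Therefore
\begin{equation}\label{eq:D}
W_i\le D_i\le\tau,\qquad D_i-W_i\le2q_i .
\end{equation}
By \eqref{eq:half}, $|\bar g_i|\le\gamma$. Thus $N_i\ge-\gamma(\tau+1)$, and $y_i(u)\ge-1$.

Write $q,D,N$ for the functions defining $q_i,D_i,N_i$, evaluated at the generic round. We have $\E[W\ind_{H_i^c}|X]=1-q$ and $(\tau-W)\ind_{H_i^c}=(\tau-W)_+$. It follows that
\begin{equation}\label{eq:comp}
\E[(D-W)\ind_{H_i^c}\mid X]=q,\qquad \E[D\ind_{H_i^c}\mid X]=1 .
\end{equation}
The two terms of $N$ that involve $g$ cancel in expectation on $H_i^c$, by the definition of $\bar g_i$. So
\begin{equation}\label{eq:mean}
\E[(N-vD)\ind_{H_i^c}]=\E[WR\ind_{H_i^c}]-v
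=-\E\sum_{a:(X,a)\in H_i}\pi(a|X)r(X,a)\le0 .
\end{equation}
Dividing by $b(v)\P(H_i^c)$ gives $\E[y_i(v)|\sG]\le0$ whenever $b(v)>0$.

\paragraph{Concentration.}
We use the following result.

\begin{theorem}[{\citealp[Proposition~4.1 and Theorem~4.2]{zhu}}]\label{thm:zd}
The function $p$ is nonincreasing in each coordinate. If $Y_1,\dots,Y_m\ge-1$ are independent and $\E Y_i\le0$ for all $i$, then $\P(p(Y)\le\delta)\le\delta$.
\end{theorem}

Applied conditionally on $\sG$, it gives
\begin{equation}\label{eq:test}
\P\big(p(y(v))\le\delta\big)\le\delta\qquad\text{unless }v=\gamma=0.
\end{equation}
Take $g=0$. Each $y_i(u)$ is then nonincreasing in $u$. If $v>0$, the event $\Ls>v$ therefore implies $p(y(v))\le\delta$. If $v=0$, then $W_iR_i=0$ almost surely and $\Ls=0$. This proves that $\Ls$ is valid.

\paragraph{The closed form.}
The next lemma is deterministic and is proved in Appendix~\ref{app:gamma}.

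\begin{lemma}\label{lem:gamma}
If all $y_i\ge-1$ and $\sum_iy_i-\max_iy_i\ge1+z\sqrt{1+\sum_iy_i^2}+z^2/2$, then $p(y)\le\delta$.
\end{lemma}

Let $0\le u<L_g$ with $b(u)>0$, so that $\Delta:=\vh-u>\epsilon$. Note that $\epsilon\ge0$, because $\sum_{i\in I}\rho_i=0$. Put
\[
\beta=b(u)/Z=\rho_0-\Delta\tau/Z,\qquad \eta_i=\beta y_i(u)=\rho_i+\Delta D_i/Z .
\]
Then $\sum_i\eta_i=\Delta$ and $\beta\le\rho_0$. By \eqref{eq:D} and the triangle inequality,
\[
\beta+\max_i\eta_i\le\rho_0+\max_{i\in I}\rho_i,\qquad
\sqrt{\beta^2+\textstyle\sum_i\eta_i^2}\le\sqrt{\rho_0^2+\textstyle\sum_{i\in I}\rho_i^2}+\frac{\Delta}{\sqrt{\neff}} .
\]
Together with $\Delta>\epsilon$ and \eqref{eq:eps}, these give
\[
\textstyle\sum_i\eta_i-\max_i\eta_i\ge\beta+z\sqrt{\beta^2+\sum_i\eta_i^2}+\beta z^2/2 .
\]
Dividing by $\beta$ and applying Lemma~\ref{lem:gamma}, we get $p(y(u))\le\delta$.

For $g=0$ this holds for all $u\in(0,L)$, so $\Ls\ge L$. For $\gamma>0$, the choice $u=v$ shows that $L_g>v$ implies $p(y(v))\le\delta$, so $L_g$ is valid by \eqref{eq:test}. \qed

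\section{Related work and baseline confidence intervals}

Taking a threshold from the observed weights is an old practice. \citet{bottou} clip at the fifth largest weight and account for the missing mass, although their finite-sample analysis is for a threshold fixed in advance. It is classical that a trimmed sample is conditionally independent given the order statistics, and \citet{oliveira} use this fact to analyze the trimmed mean. In our problem, conditioning also distorts the unknown context law. The compensated weights correct for this exactly, because \eqref{eq:comp} holds in every context. Testing a ratio through the differences $N_i-uD_i$ goes back to \citet{fieller}.

Among the successors of ESLB, \citet{karampatziakis} use $W-1$ as a control variate in a betting scheme for bounded weights. \citet{waudby} allow unbounded weights and keep doubly robust scores bounded below by truncating the reward model. Their results hold uniformly over time, which ours do not. \citet{sakhi} smooth the weighted rewards logarithmically, and \citet{ryu} obtain a gap of order $\sqrt{\Var(WR)\ln(n/\delta)/n}$ without tuning. The guarantees in these works have at least the Chernoff factor $\sqrt{2\ln(1/\delta)}$ in place of $z$.

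The Gaussian quantile is reached by the test of \citet{zhu} and by Gaffke's test, whose validity was proved by \citet{vlassis} and whose efficiency was studied by \citet{ming}. These are the closest results to ours. They apply directly to $WR$, and also to shifted SN or doubly robust scores if the weights have a known bound. \citet{ramdas} reach the Gaussian quantile for data unbounded on both sides, given a known bound on a moment of order above two. We need no bound on the weights or on their moments.

\subsection{Baseline confidence intervals}

Put $\ssn^2=\E[W^2(R-v)^2]$ and $\seff^2=\E[W^2(R-r(X,A))^2]+\Var\, r(X,\pi)$. For weights bounded away from zero and infinity, the gap of each bound below is centered, to first order, at the stated constant divided by $\sqrt n$.

\begin{center}
\begin{tabular}{ll}
\toprule
ESLB (one-hot rewards only) & $\sqrt{8(1+\E W^2)\ln(2\sqrt2/\delta)}+\sqrt{\ln(2/\delta)/2}$\\
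Logarithmic smoothing, best tuning & $\sqrt{2\ln(1/\delta)\,\E[W^2R^2]}$\\
Exact tests applied to $WR$ & $z\sqrt{\Var(WR)}$\\
\midrule
$L$ & $z\,\ssn$\\
$L_{\hat g}$ with a consistent reward model & $z\,\seff$\\
\bottomrule
\end{tabular}
\end{center}

The first row holds because both variance proxies of ESLB are asymptotic to $2(1+\E W^2)/n$. Since $\ssn^2\le\E W^2$, at $\delta=0.05$ that row is always more than $3.4$ times the fourth.

The third and fourth rows are not ordered in general. When $r$ is constant, $\Var(WR)=\ssn^2+v^2\Var(W)$, so their ratio can be arbitrarily large. The last row is never larger than any other. It is strictly below the third unless $Wr(X,A)$ is almost surely a function of $X$.

\section{Tightness analysis}
\label{sec:tight}

Throughout this section we assume overlap. The proofs are in Appendix~\ref{app:proofs}.

\subsection{The price of finite-sample validity}

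Let $\omega_n=\E[\max_{i\le n}W_i]/n$. This always tends to zero. It is $o(n^{-1/2})$ if $\E W^2<\infty$, and $O(1/n)$ for bounded weights.

\begin{theorem}\label{thm:wald}
For fixed $\delta,k,\tau_0$ and every instance, $L=(\vsn-z\hat\sigma)_++O_P(\omega_n)$.
\end{theorem}

The remainder cannot be reduced, whatever the weight distribution. If all rewards equal one, the Wald bound equals $v$. Yet for $\delta\le e^{-2}$, Theorem~\ref{thm:finite}(b) and \eqref{eq:omega} below show that every valid bound then has a gap of at least $\omega_n/20$ with probability at least $1/2$.

\subsection{Asymptotic efficiency}

Let $\phi_g=W(R-v-g(X,A))+g(X,\pi)$. Its variance is
\[
\sigma_g^2=\seff^2+\E\,\Var\big(W\{r(X,A)-v-g(X,A)\}\mid X\big).
\]
The choices $g=0$, $g=-v$ and $g=r-v$ give $\ssn^2$, $\Var(WR)$ and $\seff^2$.

\begin{theorem}\label{thm:eff}
Fix $\delta,k,\tau_0$. Suppose that $\E W^2<\infty$ and $v>0$, and let $G$ be standard normal.
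\begin{itemize}
\item[(a)] Let $\hat g$, with values in $[-1,1]$, be fixed or fitted on the first $o(n)$ rounds, and compute $L_{\hat g}$ on the other rounds. Then $L_{\hat g}$ is valid. If $\E[W^2(\hat g-g)^2\mid\hat g]\to0$ in probability for some $g$, then $\sqrt n\,(v-L_{\hat g})$ converges in law to $\sigma_g(z+G)$.
\item[(b)] For every sequence of valid bounds $L'_n$ and every $u>0$,
\[
\liminf_{n\to\infty}\P\big(\sqrt n\,(v-L_n')\ge u\big)\ge\P\big(\seff(z+G)\ge u\big).
\]
\end{itemize}
\end{theorem}

In particular, the coverage of $L$ tends to exactly $1-\delta$ when $\ssn>0$. For contexts in $\mathbb R^d$, take $\hat g=\hat r-\vsn$ on the first $\lceil\sqrt n\rceil$ rounds, where $\hat r\in[0,1]$ is a universally consistent regression estimate \citep{stone}. Since $\hat g$ is bounded and $W^2$ is integrable, part (a) applies with $g=r-v$. A single procedure therefore attains the limit in (b) in every such instance.

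\subsection{Optimality in finite samples}

For an integrable function $U$ of a round and $t>0$, define
\[
\sS_t(U)=\sup\{\E[Uf]:|f|\le1,\ \E f^2\le t\},\qquad
\sM_t(U)=\sup\{\E[Uf]:0\le f\le1,\ \E f\le t\},
\]
where $f$ ranges over functions of the round. The first is at most $\sqrt{t\,\E U^2}$ and stays finite when the variance is infinite. The second is the largest contribution to $\E U$ from an event of probability $t$.

\begin{theorem}\label{thm:finite}
Let $\ell=\ln(1/\delta)\ge2$ and $t=\ell/n$. There is a universal constant $C$ such that the following hold for every $n$ and every instance.
\begin{itemize}
\item[(a)] For $k=\lceil\ell\rceil$ and $\tau_0=2$, with probability at least $1-\delta$,
\[
v-\Ls\le C\big\{\sS_t\big(W(R-v)\big)+\sM_t(WR)\big\}.
\]
\item[(b)] For every valid $L'$, even one that knows $P_X$, with probability at least $1/2$,
\[
v-L'\ge\tfrac1{20}\big\{\sS_t\big(W(R-r(X,A))\big)+\sM_t(WR)\big\}.
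\]
\end{itemize}
\end{theorem}

The two parts match, instance by instance, whenever $r$ is constant. They also determine the minimax gap.

\begin{corollary}\label{cor:minimax}
Fix $P_X,\pi,\pi_b$ and a function $s=s(X,A)\in[0,1]$. Consider the reward kernels with $\E[(R-v)^2|X,A]\le s^2$. For $\delta\le e^{-2}$, the smallest worst-case median gap of a valid bound over this class is $\sS_t(Ws)+\sM_t(W)$, up to universal constants. It is attained by $\Ls$, which uses neither $s$ nor $P_X$.
\end{corollary}

For example, let $s$ be constant and $\P(W>u)\asymp u^{-\alpha}$. The optimal gap is of order $t^{1-1/\alpha}$ if $1<\alpha<2$, and of order $s\sqrt t+t^{1-1/\alpha}$ if $\alpha>2$.

\subsection{Discussion}

\paragraph{Policy selection.}
Given a finite class $\Pi$, compute $\Ls$ for each policy at level $\delta/|\Pi|$ and choose a maximizer. By Theorems~\ref{thm:main} and~\ref{thm:finite}(a), with probability at least $1-2\delta$ the regret is at most the bound in Theorem~\ref{thm:finite}(a) for the best policy, with $t=\ln(|\Pi|/\delta)/n$. The weights of the other candidates play no role.

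\paragraph{Upper bounds.}
Applying Theorem~\ref{thm:main} to the rewards $1-R_i$ gives an upper bound on $v$. The resulting interval has coverage at least $1-2\delta$. By Theorem~\ref{thm:wald}, its endpoints are $\vsn\pm z\hat\sigma$, clipped to $[0,1]$, up to $O_P(\omega_n)$.

\section{Conclusions and future work}

The Wald bound of the SN estimator can be made valid at every sample size, for all bounded rewards and all weights, at a cost of order $\E[\max_iW_i]/n$. Our comparisons are theoretical, and we do not claim that the new bound exceeds earlier ones on every sample. The constant $C$ has not been optimized.

\paragraph{Sequential problems.}
The conditioning step uses independent rounds, and the compensation uses the known law of the weight given the context. Adaptive logging breaks the first property, and Markov decision processes with unknown transitions break the second. We leave both extensions open.

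\appendix

\section{The bias inequality left open for ESLB}
\label{app:bias}

The erratum of \citet{kvgs} asks whether
\[
\E[\vsn\mid X_1,\dots,X_n]\le\E\Big[\frac1{\sum_iW_i}\,\Big|\,X_1,\dots,X_n\Big]\sum_ir(X_i,\pi).
\]
This fails for every $n$, even with one-hot rewards. Take one context and two actions, with $\pi_b=(1/2,1/2)$, $\pi=(1/4,3/4)$ and rewards $(1,0)$. The weights are $1/2$ and $3/2$, and $v=1/4$. With $Z'=W_2+\dots+W_n$, symmetry gives
\[
\E\,\vsn=nv\,\E\frac1{1/2+Z'}>nv\,\E\frac1{W_1+Z'} .
\]

\section{Additional proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:gamma}}
\label{app:gamma}

We combine a logarithmic inequality used by \citet{fan} with a known comparison of Gamma and normal tails \citep[see][]{harremoes}. Both are short, so we derive them.

Let $y_1$ be the largest entry, and put $S=\sum_{i\ge2}y_i$, $V=\sum_{i\ge2}y_i^2$ and $a=V+1$. The hypothesis gives $y_1>0$ and $S+V\ge a+z\sqrt a+z^2/2$. The function
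\[
\psi(u)=\frac{u-\ln(1+u)}{u^2}=\int_0^1\frac{s\,ds}{1+su}
\]
decreases on $(-1,\infty)$. For $0<\theta<1$ we have $\theta y_i\ge-\theta$, and hence
\[
\ln(1+\theta y_i)=\theta y_i-\theta^2y_i^2\psi(\theta y_i)\ge\theta y_i+y_i^2\{\theta+\ln(1-\theta)\}.
\]
For $-1/y_1<\theta<0$ we have $-1<\theta y_i\le-\theta$, and the inequality is reversed. So $\prod_{i\ge2}(1+\theta y_i)$ is at least $F(\theta)=e^{\theta(S+V)}(1-\theta)^V$ on the first interval, and at most $F(\theta)$ on the second. Changing the variable to $(1-\theta)(S+V)$ gives
\[
p(y)\le\frac{\int_{-\infty}^0F}{\int_{-\infty}^1F}=\P(\Gamma\ge S+V)\le\P(\Gamma\ge a+z\sqrt a+z^2/2),
\]
where $\Gamma$ has the Gamma law with shape $a$ and scale one.

Let $T=\Gamma/a-1$ and $\zeta=T\sqrt{2a\psi(T)}$, so that $\zeta^2/2=a\{T-\ln(1+T)\}$. The map $T\mapsto\zeta$ is increasing from $(-1,\infty)$ onto $\mathbb R$. The density of $T$ is proportional to $e^{-\zeta^2/2}/(1+T)$, and $\zeta\,d\zeta=aT\,dT/(1+T)$. Hence the density of $\zeta$ is proportional to $e^{-\zeta^2/2}\sqrt{\psi(T)}$. This is the normal density times a decreasing function, so $\P(\zeta\ge z)\le\delta$.

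Finally, put $s=z/\sqrt a$. The event $\Gamma\ge a+z\sqrt a+z^2/2$ is $T\ge s+s^2/2$. It implies $\zeta\ge z$, because $\ln(1+s+s^2/2)\le s$. \qed

\subsection{The size of the heavy sets}

We use two immediate consequences of the definitions: $\sM_t(|U|)\le\sS_t(U)$, and $\sM_{at}(U)\le a\sM_t(U)$ for $a\ge1$. We also have
\begin{equation}\label{eq:omega}
\omega_n\le\sM_{1/n}(W)\le e\,\omega_n .
\end{equation}
For the left inequality, let $f$ be the conditional probability, given round $1$, that this round has the largest weight, with ties broken at random. Then $\E f=1/n$ and $\E[Wf]=\omega_n$. For the right inequality, take a feasible $f$ and mark each round independently with probability $f$. Restricting to the event that exactly one round is marked gives $n\omega_n\ge n\E[Wf](1-1/n)^{n-1}\ge n\E[Wf]/e$.

\begin{lemma}\label{lem:size}
Let $\lambda\ge2k$. On a $\sG$-measurable event of probability at least $1-e^{-\lambda/8}$,
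\[
\sum_{i=1}^n\E[U\ind_{H_i}]\le n\,\sM_{\lambda/n}(U)\qquad\text{for all integrable }U\ge0 .
\]
\end{lemma}

\begin{proof}
Let $\sH=\{(i,x,a):(x,a)\in H_i\}$, and give it the measure $\mu=\sum_{i\le n}\P(H_i)$. As $(\tau,j)$ varies, the possible sets $\sH$ are nested. Let $\sH^*$ be the intersection of those with measure above $\lambda$; if there are none, $\mu\le\lambda$ always. The intersection can be taken along a decreasing sequence, so the deterministic set $\sH^*$ has measure at least $\lambda$.

The realized set $\sH$ contains fewer than $k$ of the points $(i,X_i,A_i)$. If $\mu>\lambda$, the same is true of $\sH^*$. The number of points in $\sH^*$ is a sum of independent Bernoulli variables with mean at least $\lambda\ge2k$. Chernoff's bound gives $\P(\mu>\lambda)\le e^{-\lambda/8}$. When $\mu\le\lambda$, the function $f=n^{-1}\sum_i\ind_{H_i}$ is feasible for $\sM_{\lambda/n}$.
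\end{proof}

\subsection{Proof of Theorem~\ref{thm:wald}}

We prove the expansion for $L_g$, uniformly over $|g|\le1$. For all $i\le n$, put
\[
\xi_i=W_i(R_i-g(X_i,A_i))+g(X_i,\pi),\qquad
\tilde v=\frac{\sum_i\xi_i}{\sum_iW_i},\qquad
\tilde\rho_i=\frac{\xi_i-\tilde vW_i}{\sum_lW_l}.
\]
By Markov's inequality and $n\omega_n\ge1$, both $\max_iW_i$ and $\tau$ are $O_P(n\omega_n)$. On the event of Lemma~\ref{lem:size}, \eqref{eq:half} and \eqref{eq:omega} give
\[
\E\Big[\sum_{i\in I}q_i\,\Big|\,\sG\Big]\le2\sum_i\E[W\ind_{H_i}]\le2e\lambda\,n\omega_n .
\]
Since $\lambda$ can be arbitrarily large, $\sum_{i\in I}q_i=O_P(n\omega_n)$.

For $i\in I$ we have $|D_i-W_i|\le2q_i$ and $|N_i-\xi_i|=|\bar g_i-g(X_i,\pi)|\le q_i+\pi_b(H_i|X_i)\le2q_i$. Set $N_i=D_i=\rho_i=0$ for the removed rounds. There are at most $k$ of them, and $|\xi_i|\le2W_i+1$. Hence
\[
\sum_{i\le n}\big(|N_i-\xi_i|+|D_i-W_i|\big)=O_P(n\omega_n).
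\]
Now $\sum_iW_i/n\to1$, $\sum_i|\xi_i|=O_P(n)$ and $\omega_n\to0$. It follows that $Z/n\to1$ in probability, and that
\[
\vh-\tilde v=O_P(\omega_n),\qquad \sum_{i=1}^n|\rho_i-\tilde\rho_i|=O_P(\omega_n).
\]
Also $\|\tilde\rho\|_1=O_P(1)$ and $\|\tilde\rho\|_\infty=O_P(\omega_n)$. So each of $\rho_0$, $\max_{i\in I}\rho_i$, $\|\tilde\rho\|_2^2$ and $1/\neff\le\tau/Z$ is $O_P(\omega_n)$. Substituting in \eqref{eq:eps} yields $\epsilon=z\|\tilde\rho\|_2+O_P(\omega_n)$, and therefore
\begin{equation}\label{eq:expansion}
L_g=(\tilde v-z\|\tilde\rho\|_2)_++O_P(\omega_n).
\end{equation}
For $g=0$ we have $\tilde v=\vsn$ and $\|\tilde\rho\|_2=\hat\sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:eff}}

(a) Condition on the rounds used to fit $\hat g$. Validity then follows from Section~\ref{sec:proof}, and \eqref{eq:expansion} holds on the other $n-o(n)$ rounds with remainder $o_P(n^{-1/2})$. Writing $\phi_{\hat g,i}$ for $\phi_{\hat g}$ at round $i$,
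\[
\tilde v-v=\frac{\sum_i\phi_{\hat g,i}}{\sum_iW_i},\qquad
\tilde\rho_i=\frac{\phi_{\hat g,i}-(\tilde v-v)W_i}{\sum_lW_l}.
\]
Given $\hat g$, the difference $\phi_{\hat g}-\phi_g$ has mean zero and variance at most $\E[W^2(\hat g-g)^2|\hat g]=o_P(1)$. By the central limit theorem, $\sqrt n(v-\tilde v)$ converges in law to $\sigma_gG$. By the law of large numbers and the triangle inequality, $\sqrt n\|\tilde\rho\|_2\to\sigma_g$ in probability. Since $v>0$, the positive part in \eqref{eq:expansion} is inactive with probability tending to one.

(b) This is the standard local testing argument. We may assume $\seff>0$. Let $\phi=\phi_{r-v}$. Take bounded $h_1(X)$ and $h_2(X,A,R)$ with $\E h_1=0$ and $\E[h_2|X,A]=0$, such that $h=h_1+h_2$ satisfies $\E[\phi h]>u$. For large $n$, multiplying the law of a round by $(1-h_1/\sqrt n)(1-h_2/\sqrt n)$ gives an instance $Q_n$ with the same behavior policy. Its value is
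\[
v-\E[\phi h]/\sqrt n+O(1/n)<v-u/\sqrt n .
\]
By validity, the event $\{L_n'>v-u/\sqrt n\}$ has probability at most $\delta$ under $Q_n$. Local asymptotic normality and the Neyman--Pearson lemma \citep[Chapters~7 and~15]{vaart} bound the upper limit of its probability in the original instance by $\Phi(\sqrt{\E h^2}-z)$. Such functions $h$ approximate $u\phi/\seff^2$ in $L^2$. The upper limit is therefore at most $\Phi(u/\seff-z)=\P(\seff(z+G)<u)$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}(a)}

All constants in $O(\cdot)$ are universal. Put
\[
U=W(R-v),\qquad \Lambda=\sS_t(U)+\sM_t(WR),\qquad m=\sM_t(W)\ge\min(t,1).
\]
Since $vW\le|U|+WR$, we have $vm\le\Lambda$. If $v=0$ or $m>e^{-4}/48$, then $v-\Ls\le v=O(\Lambda)$. So assume $v>0$ and $t\le m\le e^{-4}/48$. Then $\Lambda>0$ and $k\le2\ell\le n/2$.

\paragraph{The threshold.}
We have $\P(W>e^4m/t)\le e^{-4}t$. Otherwise a multiple $f$ of the indicator of this event, with mean $e^{-4}t$, would give $\E[Wf]>m$. The probability that $k$ rounds have such weights is at most $(e\,ne^{-4}t/k)^k\le e^{-3\ell}$. Note also that $e^4m/t>\tau_0$. Apply Lemma~\ref{lem:size} with $\lambda=24\ell$. Outside a $\sG$-measurable event of probability at most $2e^{-3\ell}$,
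\begin{equation}\label{eq:good}
\tau t\le e^4m\le\tfrac1{48},\qquad
\sum_i\E[W\ind_{H_i}]\le24nm,\qquad
\sum_i\E[WR\ind_{H_i}]\le24n\Lambda .
\end{equation}
From now on we condition on $\sG$ and assume \eqref{eq:good}.

\paragraph{Lowering the rewards.}
Let $c=e^4\Lambda/t$, so that $c\ge v\tau$ and $ct\ge\sS_t(U)$. Let $f_0$ be $U/c$ clipped to $[-1,1]$. Then $Uf_0=\min(U^2/c,|U|)\ge cf_0^2$. If $\E f_0^2>t$, rescaling $f_0$ would give $\sS_t(U)\ge c\sqrt{t\,\E f_0^2}>ct$, a contradiction. So $f_0$ is feasible and $\E[Uf_0]\le\Lambda$. In particular,
\begin{equation}\label{eq:clip}
\E(U-c)_+\le\Lambda,\qquad \E\min(U^2,c^2)\le c\Lambda .
\end{equation}
For the analysis only, lower each reward to $R_i'$ with $W_iR_i'=\min(W_iR_i,\,vW_i+c)$. This leaves $I$, $\tau$ and the $D_i$ unchanged, and by the monotonicity of $p$ it cannot increase $\Ls$. It therefore suffices to bound $v-L$ for the lowered rewards. Below, $\vh$, $\rho_i$ and $\epsilon$ refer to them.

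\paragraph{Concentration.}
For $i\in I$, let
\[
Y_i=W_iR_i'-vD_i=\min(U_i,c)-v(D_i-W_i)\in[-c,c].
\]
Here $U_i\ge-c$ and $v^2(D_i-W_i)^2\le cv(D_i-W_i)$. By \eqref{eq:half}, \eqref{eq:comp}, \eqref{eq:mean}, \eqref{eq:good} and \eqref{eq:clip},
\begin{align*}
\sum_{i\in I}\big|\E[Y_i|\sG]\big|&\le2(24n\Lambda+n\Lambda)=50n\Lambda,\\
\sum_{i\in I}\E[Y_i^2|\sG]&\le4(nc\Lambda+24cvnm)\le100cn\Lambda .
\end{align*}
Recall that $c\ell=e^4n\Lambda$. Apply Bernstein's inequality to both tails of $\sum Y_i$ and to the upper tail of $\sum Y_i^2$, using $Y_i^4\le c^2Y_i^2$. With probability at least $1-3e^{-3\ell}$,
\[
\Big|\sum_{i\in I}Y_i\Big|=O(n\Lambda),\qquad \sum_{i\in I}Y_i^2=O(n^2\Lambda^2/\ell).
\]
By \eqref{eq:comp}, $\E[D_i|\sG]\ge1$. Since $D_i\in[0,\tau]$ and $|I|\ge n/2$, Chernoff's bound gives $Z\ge n/4$ except with probability $e^{-n/(16\tau)}\le e^{-3\ell}$. The total failure probability is at most $6e^{-3\ell}\le\delta$.

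\paragraph{The gap.}
On the remaining event, $d:=|\vh-v|=|\sum_iY_i|/Z=O(\Lambda)$. Since $z^2\le2\ell$, we have $\neff\ge Z/\tau\ge12\ell\ge4z^2$, so the denominator in \eqref{eq:eps} is at least $1/2$. From $\rho_i=\{Y_i-(\vh-v)D_i\}/Z$ we get
\[
z\sqrt{\textstyle\sum_{i\in I}\rho_i^2}\le\frac zZ\sqrt{\textstyle\sum_{i\in I}Y_i^2}+\frac d2=O(\Lambda),\qquad
\max\Big(\rho_0,\max_{i\in I}\rho_i\Big)\le\frac{c+d\tau}{Z}=O(\Lambda/\ell).
\]
Hence $\epsilon=O(\Lambda)$ and $v-L\le d+\epsilon=O(\Lambda)$. \qed

\subsection{Proofs of Theorem~\ref{thm:finite}(b) and Corollary~\ref{cor:minimax}}

Let $P$ be the law of a round. Let $Q$ differ from it only in the reward kernel, with value $v_Q$ and $\KL(P\|Q)\le t/8$. The event $E=\{L'>v_Q\}$ has probability at most $e^{-\ell}$ under $Q$. The data processing inequality gives $\ell\,\P(E)-\ln2\le n\KL(P\|Q)\le\ell/8$. As $\ell\ge2$, we get $\P(E)<1/2$. So $v-L'\ge v-v_Q$ with probability at least $1/2$. We use two families of alternatives.

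First let $|f|\le1$ and $\E f^2\le t$. Put $h=(f-\E[f|X,A])/4$ and $dQ=(1-h)\,dP$. Since $|h|\le1/2$,
\[
\KL(P\|Q)\le\E[h+h^2]\le t/16,\qquad v-v_Q=\tfrac14\E[W(R-r(X,A))f].
\]
Next let $0\le f\le1$ and $\E f\le t$. Obtain $Q$ by replacing the reward with zero with probability $f/16$. Then $dQ\ge(1-f/16)\,dP$, so
\[
\KL(P\|Q)\le\E[-\ln(1-f/16)]\le t/8,\qquad v-v_Q=\tfrac1{16}\E[WRf].
\]
Taking suprema over $f$ and using $\max(a/4,b/16)\ge(a+b)/20$ proves Theorem~\ref{thm:finite}(b).

For the corollary, every kernel in the class satisfies $\E[W(R-v)f]\le\E\big[Ws\sqrt{\E[f^2|X,A]}\big]$ by the Cauchy--Schwarz inequality. Thus $\sS_t(W(R-v))\le\sS_t(Ws)$. Also $\sM_t(WR)\le\sM_t(W)$, so part (a) gives the upper bound.

For the lower bound, take $R=(1\pm s)/2$ with an independent fair sign. This kernel is in the class and has $r=v=1/2$. It satisfies $\sS_t(W(R-r))\ge\sS_t(Ws)/2$ and $\sM_t(WR)\ge\sM_t(W)/2$, so part (b) applies. \qed

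\end{document}
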